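\documentclass[11pt,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\RS}{R^{\mathrm{safe}}}
\newcommand{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The approximability of the dynamic bike repositioning problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the dynamic bike repositioning problem, capacitated vehicles move bikes among stations while users rent and return them. Angelelli, Mor and Speranza solved the case of one station visited at given times. We study the complete problem, in which routes, visit times and loads are all chosen so as to maximize the lost demand that is recovered. Its approximability depends on whether operations may rely on one another. Call a plan safe if no partial execution of it creates a loss, and let $B$ be the number of bikes a vehicle can handle in the horizon. For any number of stations and vehicles, we approximate the best safe plan within $O(\log B)$ in polynomial time and within $O(\log B/\log\log B)$ in quasi-polynomial time. The latter ratio is optimal unless NP has subexponential algorithms. For unrestricted plans, it is NP-hard to decide whether even one lost request can be recovered. With a depot and partly loaded vehicles, however, our guarantees extend to the unrestricted optimum up to an explicit factor.
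\end{abstract}

\section{Introduction}

A bike sharing system loses a user whenever a rental meets an empty station or a return meets a full one. Operators limit these losses by sending vehicles to move bikes. In static repositioning the vehicles work while the system is idle. In dynamic repositioning, the subject of this paper, they work during the day on the basis of a demand forecast, and the benefit of a visit depends on when it takes place.

A dynamic plan fixes which stations each vehicle visits, when it visits them, and how many bikes it loads or unloads. These decisions are linked along each route by the capacity of the vehicle. They are also linked at each station by its stock. For example, a vehicle may take bikes that will soon be needed, on the understanding that a later visit will replace them.

Angelelli, Mor and Speranza \cite{AMS} identify this interaction as a main difficulty of repositioning, and observe that much of the literature excludes it. They solve in linear time the problem of one station with given visits, and propose free visit times and several stations as the next cases to study. Behind this program lie two questions. How well can the complete problem be solved? How much of its difficulty is due to interaction?

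\paragraph{Contribution.}
We answer both questions for the station dynamics and the recovered loss defined in \cite{AMS}. The numbers of stations and vehicles are arbitrary, vehicles may differ, and travel times may be asymmetric. We call a plan \emph{safe} if neither its loadings alone nor its unloadings alone create a loss. A safe plan may visit a station many times, with different vehicles, both to load and to unload. It may not use one operation to repair the damage done by another. Let $B$ be the number of bikes that one vehicle can handle in the horizon.
\begin{enumerate}
\item The best safe plan can be approximated within $O(\log B)$ in polynomial time, and within $O(\log B/\log\log B)$ in quasi-polynomial time (Theorem \ref{th:alg}). The ratios do not depend on the numbers of stations and vehicles.
\item The second ratio is optimal up to a constant, and the first up to a factor $O(\log\log B)$, unless NP has subexponential algorithms. This holds already for one vehicle of capacity one (Theorem \ref{th:lower}).
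\item Without the safety requirement no finite ratio is achievable in polynomial time unless $\mathrm{P}=\mathrm{NP}$, even with two epochs and unit capacities (Theorem \ref{th:inter}).
\item If there is a depot and vehicles start half loaded, the guarantees hold against the unrestricted optimum. The extra factor is, up to constants, one plus the number of vehicle loads that can be handled in the time needed to cross the city (Theorem \ref{th:depot}). A polynomial dependence on this number is unavoidable.
\end{enumerate}

\paragraph{Literature Review.}
For the static problem with one vehicle, a shortest balancing route can be approximated within a constant \cite{Benchimol}, and temporary storage shortens it by at most a constant factor \cite{CKR}. A common simplification is monotonicity, under which each station is only loaded or only unloaded \cite{Rainer}. The dynamic problem has been treated by integer programming and heuristics (see, e.g., \cite{Contardo,Kloimullner,Ghosh} and the classification in \cite{AMS}). We know of no earlier worst-case guarantee for it when capacitated vehicles must be routed.

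The closest results concern orienteering, where a vehicle collects rewards and carries no load. For submodular rewards, Chekuri and P\'al \cite{CP} obtain a logarithmic ratio in quasi-polynomial time. Following Rohwedder \cite{Rohwedder}, and building on work of Hajiaghayi and Yun, Belgi and Nutov \cite{BN} obtain it in polynomial time. Recovered loss is not submodular in the visits, since a station that needs bikes is worthless to an empty vehicle until a loading visit is added. Our polynomial algorithm nevertheless uses the main lemma of \cite{BN} and their method of following a comparison walk. We add an exact decomposition of the stations and the treatment of loads. The quasi-polynomial algorithm does not depend on that lemma.

For orienteering with $k$ customers and one time window each, Zhao and Xiao \cite{ZX} prove that the best ratio is of order $\sqrt{\log k/\log\log k}$. Theirs is also the best lower bound we know for several windows, improving on \cite{GKK}. Our lower bound takes from \cite{ZX} the idea of mapping nested time blocks into an ultrametric, so that coloring errors make blocks share locations. It takes from Halperin and Krauthgamer \cite{HK} the idea of a gap produced by the extinction of a critical branching process. The new step makes different blocks almost uncorrelated although they use the same metric. As a by-product, the lower bound for several windows rises to $\log k/\log\log k$. Table \ref{tab:results} summarizes the comparison.

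\medskip
Section \ref{sec:def} defines the problem, and Section \ref{sec:station} reduces each station to unit tasks with time windows. Section \ref{sec:alg} gives the algorithms and Section \ref{sec:lower} the lower bounds.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{lll}
\toprule
Problem & Ratio in polynomial time & Conditional lower bound\\
\midrule
One station, given visits & exact \cite{AMS} & --\\
Orienteering, one window & $O(\sqrt{\log k/\log\log k})$ \cite{ZX} & same order \cite{ZX}\\
Orienteering, several windows & $O(\log k)$ \cite{BN} & $\log k/\log\log k$ (Cor.~\ref{cor:otw})\\
\midrule
Repositioning, safe plans & $O(\log B)$ (Thm.~\ref{th:alg}) & $\log B/\log\log B$ (Thm.~\ref{th:lower})\\
Repositioning, depot & $O((1+\kappa\Delta/a)\log B)$ (Thm.~\ref{th:depot}) & $\Delta^{1/2-\varepsilon}$ if $\kappa=a=1$ (Thm.~\ref{th:inter})\\
Repositioning, general & -- & no finite ratio (Thm.~\ref{th:inter})\\
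\bottomrule
\end{tabular}
\caption{Earlier and new results. Here $\kappa$ is the handling rate, $\Delta$ the largest travel time, and every vehicle starts with at least $a$ bikes and $a$ free places.}
\label{tab:results}
\end{table}

\section{Notation and problem definition}\label{sec:def}

There are $n$ stations and $m$ epochs $h\in T=\{1,\ldots,m\}$. Station $j$ has capacity $C_j\geq1$, initial stock $s_j^{(0)}\in[0,C_j]$, and a known net flow $d_j^{(h)}$ of returns minus rentals. The travel times $\tau(j,j')$ are positive for $j\neq j'$, are zero for $j=j'$, and satisfy the triangle inequality. Vehicle $i\in\{1,\ldots,w\}$ has capacity $Q_i\geq1$ and is at station $o_i$ at epoch $0$ with load $q_i\in[0,Q_i]$.

A \emph{plan} gives each vehicle $i$ a sequence of visits $(j_1,e_1),(j_2,e_2),\ldots$ with $e_k\in T$ and
\[
e_k-e_{k-1}\geq\max(1,\tau(j_{k-1},j_k)),\qquad (j_0,e_0)=(o_i,0).
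\]
At each visit the vehicle either loads or unloads at most $\kappa$ bikes, and its load must stay in $[0,Q_i]$. The choice $\kappa=\max_iQ_i$ removes the handling limit. We set $B=\kappa m$.

Let $y_j^{(h)}$ and $z_j^{(h)}$ be the numbers of bikes loaded and unloaded at station $j$ and epoch $h$, summed over the vehicles. The \emph{intervention} is $x=z-y$. As in \cite{AMS}, and omitting the station index, the virtual stock, surplus loss, stockout loss and stock are
\begin{equation}\label{eq:dyn}
\begin{aligned}
\hat s^{(h)}&=s^{(h-1)}+d^{(h)}+x^{(h)}, & l^{(h)+}&=\max(0,\hat s^{(h)}-C),\\
s^{(h)}&=\hat s^{(h)}-l^{(h)+}+l^{(h)-}, & l^{(h)-}&=\max(0,-\hat s^{(h)}).
\end{aligned}
\end{equation}
These equations make sense for every integer array $x$, whether or not it comes from a plan. We write $L^+(x)$ and $L^-(x)$ for the total surplus and stockout losses, $L(x)$ for their sum, and
\[
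R(x)=L(0)-L(x)
\]
for the \emph{recovered loss}. The dynamic bike repositioning problem asks for a plan of maximum recovered loss. Its optimal value is $R^*$.

We say that $x$ \emph{creates a loss} if some $l_j^{(h)+}(x)$ or $l_j^{(h)-}(x)$ exceeds its value under the null intervention. A plan is \emph{safe} if neither $-y$ nor $z$ creates a loss. The largest loss recovered by a safe plan is $\RS$. Induction on $h$ shows that
\begin{equation}\label{eq:mono}
x\leq x'\ \Longrightarrow\ s^{(h)}(x)\leq s^{(h)}(x'),\quad l^{(h)+}(x)\leq l^{(h)+}(x'),\quad l^{(h)-}(x)\geq l^{(h)-}(x').
\end{equation}
Hence a plan is safe exactly when no $x'$ with $-y\leq x'\leq z$ creates a loss, that is, when it does no harm whichever of its operations fail to take place.

All data are integers. Since each unit is a bike, a stand or a user, we measure the size $|I|$ of an instance with capacities and flows written in unary. An algorithm has ratio $\rho$ if it always recovers at least a fraction $1/\rho$ of the relevant optimum. The proofs are collected in Appendix \ref{app:proofs}, followed by a table of notation.

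\section{Station decomposition}\label{sec:station}

This section removes the dynamics \eqref{eq:dyn} from the problem of finding a safe plan. We first describe the operations that one station can accept (Section \ref{sec:tasks}), and then add the vehicles (Section \ref{sec:tours}).

\subsection{Tasks and windows}\label{sec:tasks}

Fix a station. From its evolution under the null intervention define $A^{(0)}=0$ and
\[
A^{(h)}=\sum_{k\leq h}l^{(k)+}(0),\qquad U^{(h)}=\min_{h\leq k\leq m}\bigl(A^{(k)}+s^{(k)}(0)\bigr).
\]
The station has \emph{loading tasks} $r=1,\ldots,U^{(m)}$. Task $r$ consists of loading one bike at an epoch of its \emph{window}
\[
\{h\in T:\ A^{(h-1)}<r\leq U^{(h)}\},
\]
which is an interval because $A$ and $U$ are nondecreasing. The task is \emph{valuable} if $r\leq A^{(m)}$, in which case it corresponds to the $r$-th lost return. Otherwise it is \emph{spare}: it recovers nothing, but it supplies a bike. The \emph{unloading tasks} are defined in the same way, with $l^{(k)-}(0)$ in place of $l^{(k)+}(0)$ and $C-s^{(k)}(0)$ in place of $s^{(k)}(0)$.

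For example, let $C=3$, $s^{(0)}=2$ and $d=[-1,3,1]$. There are two valuable loading tasks, with windows $\{1,2\}$ and $\{2,3\}$, and three spare ones, with windows $\{2,3\}$, $\{2,3\}$ and $\{3\}$.

The first proposition shows that tasks never interfere with one another.

\begin{proposition}[From tasks to interventions]\label{pr:serve}
Let distinct tasks be performed within their windows, and let $y$ and $z$ count the resulting loadings and unloadings. Then no $x$ with $-y\leq x\leq z$ creates a loss, and $R(z-y)$ is at least the number of valuable tasks performed.
\end{proposition}

For the converse, define the \emph{gain} and the \emph{damage} of loadings $y\geq0$ and of unloadings $z\geq0$ by
\begin{align*}
G(y)&=L^+(0)-L^+(-y), & K(y)&=L^-(-y)-L^-(0),\\
G'(z)&=L^-(0)-L^-(z), & K'(z)&=L^+(z)-L^+(0).
\end{align*}
By \eqref{eq:mono} these quantities are nonnegative, and
\begin{equation}\label{eq:gain}
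R(-y)=G(y)-K(y),\qquad R(z)=G'(z)-K'(z),\qquad R(z-y)\leq G(y)+G'(z).
\end{equation}

\begin{proposition}[From interventions to tasks]\label{pr:assign}
From any loadings $y$ one can remove $K(y)$ unit loadings and assign the others to distinct loading tasks, each at an epoch of its window, so that at least $G(y)$ of these tasks are valuable. The same holds for unloadings, with $K'$ and $G'$.
\end{proposition}

Both propositions and \eqref{eq:gain} extend to the whole system by summing over the stations.

\subsection{Safe plan characterization}\label{sec:tours}

A \emph{service} consists of a task, an epoch of its window, and a rank in $\{1,\ldots,\kappa\}$. A service at station $j$ and epoch $h$ \emph{precedes} a service at $j'$ and $h'$ if $h'-h\geq\max(1,\tau(j,j'))$, or if $(j,h)=(j',h')$ and its rank is smaller. This relation is transitive.

A \emph{tour} of vehicle $i$ is a sequence of services of distinct tasks such that the first can be reached from $o_i$ in time, each precedes the next, and the load stays in $[0,Q_i]$. Its \emph{value} is the number of its valuable tasks, and is at most $B$. A subsequence of a tour can violate only the condition on the load, and such a violation is cheap to repair.

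\begin{proposition}[Load repair]\label{pr:repair}
Let a sequence of unit loadings and unloadings keep the load of a vehicle in $[0,Q]$. Scan it from the same initial load and \emph{cancel} any operations, possibly chosen during the scan. \emph{Drop} each other operation that would take the current load outside $[0,Q]$, and perform the rest. Then the number of dropped operations never exceeds the number of cancelled ones. If only loadings are cancelled, no loading is dropped, and likewise for unloadings.
\end{proposition}

\begin{theorem}\label{th:structure}
The following quantities are equal:
\begin{enumerate}
\item[(a)] $\RS$;
\item[(b)] the largest total value of $w$ tours, one per vehicle, no two of which share a task;
\item[(c)] the maximum of $R(-y)+R(z)$ over all plans, safe or not.
\end{enumerate}
Any tours as in (b) define a safe plan that recovers at least their total value.
\end{theorem}

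By (c), $\RS$ is exactly the optimum obtained when loadings and unloadings are evaluated separately. A monotone plan satisfies $R(z-y)=R(-y)+R(z)$, so a guarantee against $\RS$ also holds against every monotone plan.

\section{Fleet optimization}\label{sec:alg}

By Theorem \ref{th:structure} it suffices to find good tours. A dynamic program cannot remember every set of tasks already performed. We keep only a limited collection of partial tours, and allow one to be exchanged for another that ends in the same situation.

\subsection{History graphs}

Consider a set of \emph{legal} words over an alphabet $\Sigma$ that contains the empty word and is closed under taking prefixes. For two words of equal length, let $\dist(u,u')$ be that length minus the length of their longest common prefix. A \emph{history graph} of depth $N$ and \emph{overhead} $\Lambda$ is a graph with layers $0,\ldots,N$ and the following properties.
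\begin{itemize}
\item Each state of layer $t$ stores a legal word of length $t$. The initial state stores the empty word.
\item A state of layer $t<N$ that stores $u$ has one transition for each letter $\sigma$ such that $u\sigma$ is legal. It leads to a state of layer $t+1$ whose word $u'$ ends in $\sigma$.
\item Along every path from the initial state, the sum of $1+\dist(u\sigma,u')$ over the transitions is at most $\Lambda N$.
\end{itemize}

\begin{proposition}[{Belgi and Nutov \cite[Lemma 6]{BN}}]\label{pr:bn}
If $N\geq2$ is a power of two, a history graph of depth $N$ and overhead $O(\log N)$, independent of $|\Sigma|$, can be built in time polynomial in $|\Sigma|$, $N$ and the time needed to list the legal next letters of a word.
\end{proposition}

The next construction is slower but has smaller overhead. It is a layered form of the recursive greedy method of \cite{CP} with $b$ branches.

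\begin{proposition}\label{pr:qp}
For every integer $b\geq2$, a history graph of depth $N$ and overhead $2+\log_bN$ exists with at most $|\Sigma|^{b(1+\log_bN)}$ states per layer. It can be built in time polynomial in this bound, $N$ and the time needed to test legality.
\end{proposition}

\subsection{The algorithm}

\subsubsection{Sketch of the algorithm}

Vehicles are treated one at a time, each on the tasks left by the previous ones. A letter is a service together with the load after it. An exchange of words therefore preserves position, time and load. It may change the tasks performed and so block some later tasks of an optimal tour. The overhead bounds the number of blocked tasks, and Proposition \ref{pr:repair} bounds their effect through the load.

A long tour may consist mostly of spare tasks, so we use two notions of legality. A word is \emph{$N$-legal of loading type} if it describes a tour on the available tasks, with the correct loads, in which every loading is valuable and there are at most $N/2$ unloadings. The \emph{unloading type} is symmetric. For both types, a legal word of length $N$ has value at least $N/2$.

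\subsubsection{Algorithm definition}

\begin{algorithm}[H]
\caption{\texttt{Vehicle-Tour}}
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{a vehicle and a set of available tasks}
\Output{a tour}
$\mathcal C=$ the empty tour and all tours of positive value with at most two services\;
\For{each power of two $N$ with $2\leq N\leq B$, and each of the two types}{
build a history graph of depth $N$ for the $N$-legal words of this type\;
add to $\mathcal C$ the tours stored in layer $N$\;
}
\Return{a tour of maximum value in $\mathcal C$}
\end{algorithm}

\medskip
\begin{algorithm}[H]
\caption{\texttt{Fleet-Plan}}
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{an instance}
\Output{a safe plan}
compute the tasks of all stations and mark them available\;
\For{$i=1,\ldots,w$}{
run \texttt{Vehicle-Tour} for vehicle $i$ on the available tasks\;
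mark the tasks of the returned tour unavailable\;
}
\Return{the plan defined by the $w$ tours}
\end{algorithm}

\subsubsection{Algorithm properties}

\begin{proposition}\label{pr:vehicle}
Let $\Lambda\geq1$ bound the overhead of the history graphs used. If the vehicle has a tour of value $V$ on the available tasks, \textnormal{\texttt{Vehicle-Tour}} returns a tour of value at least $V/(16\Lambda)$. The number of services of the returned tour is at most twice its value.
\end{proposition}

The last property prevents a vehicle from exhausting the spare tasks needed by the others.

\begin{theorem}\label{th:alg}
\textnormal{\texttt{Fleet-Plan}} returns a safe plan that recovers at least $\RS/(16\Lambda+4)$. Consequently, $\RS$ can be approximated deterministically within $O(\log B)$ in time $|I|^{O(1)}$, and within $O(\log B/\log\log B)$ in time $|I|^{O(\log^2B)}$.
\end{theorem}

\subsection{Systems with a depot}

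An unsafe plan uses the stations to extend the capacity of the vehicles. A depot can do the same at the price of a detour. By a \emph{depot} we mean a station without demand that starts with at least $wB$ bikes and $wB$ free stands. Let $\Delta$ be the largest travel time.

\begin{theorem}\label{th:depot}
Suppose that there is a depot and that $a\leq q_i\leq Q_i-a$ for every vehicle, for some integer $a\geq1$. Then
\[
R^*\leq\bigl(2+\lceil 2\kappa\Delta/a\rceil\bigr)\RS.
\]
Hence $R^*$ can be approximated in polynomial time within $O((1+\kappa\Delta/a)\log B)$.
\end{theorem}

For instance, the factor is $6$ for half-loaded vehicles of capacity $30$ that handle one bike per minute and cross the city in $30$ minutes.

\section{Limits of approximation}\label{sec:lower}

We first match Theorem \ref{th:alg} from below, and then show that interaction makes the problem much harder.

\subsection{Safe plans}

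We start from the following result of Petrank \cite{Petrank}. For some constant $\delta\in(0,1)$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every assignment of three colors leaves at least a fraction $\delta$ of the edges monochromatic. We call graphs of the second kind \emph{far}. Fix a graph with edge set $E$ and no isolated vertices, and an integer $H\geq1$.

The instance will have as many time blocks as sites, and each site has enough bikes for only one or two blocks. A route assigns blocks to sites by choosing colorings at $H$ nested levels. A proper coloring makes this assignment a bijection. If the graph is far, the blocks cluster at every level, and in the end they occupy only a fraction $O(1/H)$ of the sites.

\paragraph{Triples.}
Let $p$ be the smallest prime with $p\geq\max(2|E|,432H^2/\delta)$. We form $p$ triples of vertices, indexed by the field $\mathbb F_p$. Every edge gives $\lfloor p/(2|E|)\rfloor$ triples, each made of its two ends and a new vertex. These are between a quarter and a half of all triples. The others are copies of one triple of three further vertices, which are \emph{pinned} to the colors $1$, $2$ and $3$. From now on a coloring assigns a color to all these vertices and respects the pins.

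Put $\Omega=\mathbb F_p^3$ and $M=3p^3$. Number the vertices, and separately the elements of $\Omega$, by distinct integers in $[1,M]$.

\paragraph{The time tree.}
We build a tree with levels $0,\ldots,H$ in which every inner node has $M$ children. Give the nodes $t$ of each level distinct polynomials $f_t$ over $\mathbb F_p$ of degree less than $4H$. This is possible because $M^H\leq p^{4H}$. Following the standard construction of universal hashing \cite{WC}, set
\[
\varphi_t(\omega)=\alpha f_t(\xi)+\beta\qquad\text{for }\omega=(\xi,\alpha,\beta)\in\Omega.
\]
The children of $t$ are labeled by the pairs $(v,\omega)$ such that vertex $v$ belongs to triple $\varphi_t(\omega)$. A leaf is thus a sequence $(v_1,\omega_1,\ldots,v_H,\omega_H)$.

Let $\Gamma=2M+2$ and $m=\Gamma^{2H+1}$. For a leaf, let $\theta$ be the number whose digits in base $\Gamma$ are $v_1,\omega_1,\ldots,v_H,\omega_H,0$, from the most to the least significant. The \emph{block} of the leaf is the interval of epochs $[\theta+1,\theta+2H]$.

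\paragraph{Sites.}
A \emph{site} is a sequence $(c_1,\omega_1,\ldots,c_H,\omega_H)$ with $c_i\in\{1,2,3\}$ and $\omega_i\in\Omega$. There are $M^H$ sites and $M^H$ leaves. A leaf is \emph{open} at a site if they have the same $\omega_1,\ldots,\omega_H$, and $c_i$ is the color of $v_i$ whenever $v_i$ is pinned.

Each site has two stations, a \emph{source} and a \emph{client}, both of capacity $H$ and initially full. The source has no demand. For each leaf open at the site, the client has net flow $-H$ at epochs $\theta+1$ and $\theta+2H$, and net flow $+H$ at epoch $\theta+2H+1$.

The two stations of a site are at distance $1$. Stations of different sites are at distance
\[
D_i=\Gamma^{2(H-i)+2}/2
\]
if $i$ is the first index at which their colors differ, and at distance $D_{H+1}=\Gamma/2$ if all their colors agree. These distances form an ultrametric. There is one vehicle, with $Q=\kappa=1$, which starts empty at any station.

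\begin{proposition}[Colorable graphs]\label{pr:yes}
If the graph is 3-colorable, then $\RS\geq HM^H$.
\end{proposition}

A route \emph{attends} a leaf at a site if the leaf is open there and the vehicle visits the site during the block of the leaf. In that case we also say that the site is attended. Let $\eta=\delta/(24\cdot343)$.

\begin{proposition}[Far graphs]\label{pr:no}
If the graph is far, every route attends at most $2M^H/(2+\eta H)$ sites, and $\RS\leq(1+4/\eta)M^H$.
\end{proposition}

The gap is proportional to $H$, while the instance has size $(|E|+H)^{O(H)}$. Write $\mathrm{SUBEXP}$ for the class of problems that, for every $\varepsilon>0$, can be solved in deterministic time $O(2^{\ell^\varepsilon})$ on inputs of length $\ell$.

\begin{theorem}\label{th:lower}
Consider instances with one vehicle of capacity one and ultrametric travel times. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\RS$ within a constant. Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, no quasi-polynomial-time algorithm approximates $\RS$ within $o(\log B/\log\log B)$.
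\end{theorem}

In orienteering with several time windows, one vehicle maximizes the number of distinct customers that it visits during one of their windows. Sites behave exactly like such customers.

\begin{corollary}\label{cor:otw}
Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, orienteering with several time windows and $k$ customers has no quasi-polynomial-time $o(\log k/\log\log k)$-approximation, even on ultrametrics.
\end{corollary}

\subsection{Interacting plans}

When operations may rely on one another, a vehicle can borrow a bike that a second vehicle replaces with another borrowed bike, and so on. Such a chain is worth something only if it is complete. This is the source of both parts of the next theorem.

\begin{theorem}\label{th:inter}
\leavevmode
\begin{enumerate}
\item[(a)] It is NP-hard to decide whether $R^*>0$, even if $m=2$, $L(0)=1$, all capacities are one and travel times are symmetric. Thus, unless $\mathrm P=\mathrm{NP}$, neither the largest recovered loss nor the smallest total loss can be approximated in polynomial time within any finite ratio.
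\item[(b)] For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to approximate $R^*$ within $n^{1-\varepsilon}$ or within $\Delta^{1/2-\varepsilon}$, even with a depot, ultrametric travel times, and one vehicle with $Q=2$ and $q=\kappa=1$.
\end{enumerate}
\end{theorem}

\section{Conclusions}

We have studied dynamic bike repositioning with free routes and visit times and any number of stations and vehicles. When no operation relies on another, the best ratio achievable in quasi-polynomial time is of order $\log B/\log\log B$, assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, and polynomial time suffices for $O(\log B)$. When operations may rely on one another, no finite ratio is possible in general. This gives a precise form to the view of \cite{AMS} that interaction is a central difficulty. A depot and partly loaded vehicles limit what interaction can be worth, and restore a guarantee against all plans.

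Two quantitative gaps remain. One is the factor $\log\log B$ for polynomial time. The other lies between the linear dependence on $\Delta$ in Theorem \ref{th:depot} and the square root in Theorem \ref{th:inter}. As in \cite{AMS}, the net flows are known and do not react to losses at other stations. Guarantees without these assumptions are a natural next goal.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Station decomposition}

Exchanging bikes with free stands, that is, replacing $s,d,x$ by $C-s,-d,-x$, exchanges loadings with unloadings and surplus with stockout. We use this symmetry throughout.

\begin{proof}[Proof of Proposition \ref{pr:serve}]
We first recall the classical minimality property of the two-sided regulator \eqref{eq:dyn} (see \cite{Harrison}). Suppose that $\tilde s^{(h)}\in[0,C]$ and $\tilde l^{(h)\pm}\geq0$ satisfy $\tilde s^{(0)}=s^{(0)}$ and
\begin{equation}\label{eq:balance}
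\tilde s^{(h)}=\tilde s^{(h-1)}+d^{(h)}+x^{(h)}-\tilde l^{(h)+}+\tilde l^{(h)-}.
\end{equation}
Then both sums $P^{\pm}_h=\sum_{k\leq h}(\tilde l^{(k)\pm}-l^{(k)\pm}(x))$ are nonnegative. To see this, note that $s^{(h)}(x)-\tilde s^{(h)}=P_h^+-P_h^-$, and use induction on $h$. If $l^{(h)+}(x)=0$, then $P^+_h\geq P^+_{h-1}\geq0$. Otherwise $l^{(h)-}(x)=0$ and $s^{(h)}(x)=C$, so $P_h^+\geq P_h^-\geq P^-_{h-1}\geq0$. The case of $P_h^-$ is symmetric.

Say that loading task $r$ is \emph{due} at $h$ if $A^{(h-1)}<r\leq A^{(h)}$. Exactly $l^{(h)+}(0)$ tasks are due at $h$, and their windows end by $h$. Let $g_h^+$ be the number of performed loading tasks due at $h$. Let $b_h^+$ be the number of loading tasks $r>A^{(h)}$ performed by epoch $h$. Each of the latter satisfies $r\leq U^{(h)}\leq A^{(h)}+s^{(h)}(0)$. Therefore
\[
0\leq b_h^+\leq s^{(h)}(0),\qquad b_h^+=b_{h-1}^++y^{(h)}-g_h^+.
\]
Define $g_h^-$ and $b_h^-\leq C-s^{(h)}(0)$ in the same way for unloading tasks. Then
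\[
\tilde s^{(h)}=s^{(h)}(0)-b_h^++b_h^-\in[0,C],\qquad \tilde l^{(h)\pm}=l^{(h)\pm}(0)-g_h^{\pm}\geq0
\]
satisfy \eqref{eq:balance} for $x=z-y$. Minimality gives $L^{\pm}(z-y)\leq L^{\pm}(0)-\sum_hg_h^{\pm}$, which proves the bound on $R(z-y)$.

Applied to the loading tasks alone, the same inequality gives $L^-(-y)\leq L^-(0)$. By \eqref{eq:mono}, $l^{(h)-}(-y)=l^{(h)-}(0)$ for every $h$, and so no $x\geq-y$ increases a stockout loss. Symmetrically, no $x\leq z$ increases a surplus loss.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:assign}]
\textbf{Removing the damage.} This step is akin to the downshift argument of \cite[Proposition 3]{AMS}. Suppose that $K(y)>0$. Let $k$ be the first epoch with $l^{(k)-}(-y)>l^{(k)-}(0)$, and let $h\leq k$ be the last epoch with $y^{(h)}>0$.

Under $-y$ the stock is below $C$ throughout $[h,k]$. Indeed, it is $0$ at $k$. If it were $C$ at an epoch of $[h,k-1]$, it would equal the null stock there by \eqref{eq:mono}, and the two evolutions would then coincide up to $k$.

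Now decrease $y^{(h)}$ by one. The virtual stock rises by one from $h$ up to the first epoch of $[h,k]$ at which $-y$ has a stockout loss. No surplus arises on the way. That stockout loss falls by one, the stock there remains $0$, and nothing changes afterwards. Thus $G$ is unchanged and $K$ falls by one. After $K(y)$ such steps we may assume that $K(y)=0$.

\textbf{Assigning the tasks.} By \eqref{eq:mono}, the stockout losses under $-y$ and under $0$ now agree at every epoch. Put
\[
\pi_h=A^{(h)}+s^{(h)}(0)-s^{(h)}(-y).
\]
Then $\pi_0=0$ and $A^{(h)}\leq\pi_h\leq A^{(h)}+s^{(h)}(0)$. Subtracting the two instances of \eqref{eq:dyn} gives
\[
\pi_h=\pi_{h-1}+y^{(h)}+l^{(h)+}(-y).
\]
Assign the loadings at epoch $h$ to the tasks $\pi_{h-1}+1,\ldots,\pi_{h-1}+y^{(h)}$. These tasks are all distinct. Each such $r$ satisfies $r>A^{(h-1)}$ and $r\leq\pi_k\leq A^{(k)}+s^{(k)}(0)$ for all $k\geq h$, so its window contains $h$. Exactly $L^+(-y)$ of the tasks $1,\ldots,\pi_m$ are left unassigned. Since $\pi_m\geq A^{(m)}$, at least $A^{(m)}-L^+(-y)=G(y)$ valuable tasks are assigned.
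\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:repair}]
Consider the absolute difference between the current load and the load in the original sequence. It starts at zero, is unchanged by a performed operation, and rises by at most one at a cancelled operation. When a loading is dropped, the current load is $Q$ and the original load moves one unit towards $Q$, so the difference falls by one. The same holds for a dropped unloading. The difference is nonnegative, and the first claim follows.

If only loadings are cancelled, induction shows that the current load never exceeds the original one. Hence there is room for every loading. The other case is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:structure}]
Given tours as in (b), merge the services of a vehicle at one epoch into a single visit with their net effect. This gives a plan with the same intervention and with no more loadings or unloadings. By Proposition \ref{pr:serve} the plan is safe and recovers at least the total value. Thus (a) $\geq$ (b).

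A safe plan has $K(y)=K'(z)=0$, so \eqref{eq:gain} gives $R(z-y)\leq R(-y)+R(z)$. Thus (c) $\geq$ (a).

Finally, take any plan and split each visit into unit operations of ranks $1,2,\ldots$. By Proposition \ref{pr:assign} we can cancel $K(y)+K'(z)$ operations and assign the others to distinct tasks, at least $G(y)+G'(z)$ of them valuable. Repairing the loads by Proposition \ref{pr:repair} drops at most $K(y)+K'(z)$ operations. By \eqref{eq:gain}, the resulting tours have total value at least $R(-y)+R(z)$. Thus (b) $\geq$ (c).
\end{proof}

\subsection{Fleet optimization}

\begin{proof}[Proof of Proposition \ref{pr:qp}]
Let $\lambda(t)$ be the largest power of $b$ that divides $t$. Let $S_0$ consist of the empty word. Given $S_{t-1}$, form all legal words $u\sigma$ with $u\in S_{t-1}$. Group them by their first $t-\lambda(t)$ letters and their last letter. Put one word of each group in $S_t$, and direct all transitions of the group to it.

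Every prefix of a stored word is stored, so $|S_t|\leq|\Sigma|\,|S_{t-\lambda(t)}|$. Subtracting $\lambda(t)$ from $t$ lowers its digit sum in base $b$ by one. This digit sum is at most $b(1+\log_bN)$, which proves the bound on the size.

A transition into layer $t$ has $\dist\leq\lambda(t)$. Each power of $b$ up to $N$ contributes at most $N$ to $\sum_{t\leq N}\lambda(t)$. This gives the stated overhead.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:vehicle}]
The bound on the number of services holds for every member of $\mathcal C$. For the value, let $V\geq1$. By symmetry, assume that the given tour has $V'\geq V/2$ valuable loadings. Cancel its spare loadings and repair the load. By Proposition \ref{pr:repair} we obtain a tour, the \emph{guide}, with exactly $V'$ loadings, all valuable.

We claim that layer $N$ of the history graph of loading type is nonempty whenever $V'>2\Lambda N$. Suppose that it is empty. Start from the initial state and scan the guide. If the current word can be legally extended by the scanned service, with the appropriate load, take that transition and call the service \emph{performed}. Otherwise skip the service, and call it \emph{blocked} if its task occurs in the current word.

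Transitions preserve the appended letter. Hence the current word always ends with the last performed service and with the load that results from the performed services. Its length is the number of performed services. Length and final load determine the numbers of loadings and unloadings in a word, so these also agree with the performed services. Since precedence is transitive, no service is skipped for reasons of time.

Each transition brings at most $1+\dist(u\sigma,u')$ new tasks into the current word. Thus at most $\Lambda N$ distinct tasks ever occur in it. The performed and the blocked services have distinct tasks, all of which occur in the word at some point. Together they number at most $\Lambda N$.

It remains to count the other skipped loadings. While fewer than $N/2$ unloadings have been performed, a skipped service that is not blocked must violate the bounds on the load. By Proposition \ref{pr:repair}, with the blocked services as the cancelled ones, there are at most $\Lambda N$ such services. Once $N/2$ unloadings have been performed, the word has fewer than $N/2$ loadings, because its length is below $N$. The load is then below its initial value, and every later loading is performed or blocked. Altogether $V'\leq2\Lambda N$, which proves the claim.

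If $V'>4\Lambda$, let $N\geq2$ be the largest power of two with $2\Lambda N<V'$. Then $N\leq B$ and $4\Lambda N\geq V'$. By the claim, $\mathcal C$ contains a tour of value at least $N/2\geq V/(16\Lambda)$.

If $V'\leq4\Lambda$, a tour of value one suffices. If the vehicle does not start full, one loading of the guide is such a tour. If it starts full, take that loading together with an earlier unloading of the guide. In both cases the tour belongs to $\mathcal C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:alg}]
By Theorem \ref{th:structure} there are tours with disjoint task sets $O_i$ and values $V_i$ that sum to $\RS$. Let $W_i$ be the value found for vehicle $i$, let $W=\sum_iW_i$, and let $F$ be the set of all tasks used by the algorithm. Proposition \ref{pr:vehicle} gives $|F|\leq2W$.

Cancel the tasks of $F$ in the $i$-th optimal tour and repair the load. The result has value at least $V_i-2|O_i\cap F|$, and it was available when vehicle $i$ was treated. Hence $16\Lambda W_i\geq V_i-2|O_i\cap F|$. Summing over $i$ gives $16\Lambda W\geq\RS-4W$. By Theorem \ref{th:structure}, the returned plan is safe and recovers at least $W$.

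The numbers of tasks and letters are polynomial in $|I|$, and legality can be tested in polynomial time. The two ratios follow from Proposition \ref{pr:bn} and from Proposition \ref{pr:qp} with $b=\max(2,\lceil\log B\rceil)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:depot}]
Take an optimal plan. By \eqref{eq:gain} and Proposition \ref{pr:assign}, at least $R^*$ of its unit operations can be assigned to distinct valuable tasks. For each vehicle, list these operations in order and cut the list into groups of $a$, the last possibly smaller. Let $\gamma=2+\lceil2\kappa\Delta/a\rceil$. Keep every $\gamma$-th group, with the offset that retains at least a fraction $1/\gamma$ of the operations.

Starting from load $q_i$, the vehicle can perform any one group. Between two kept groups we send it to the depot to restore the load $q_i$. This is possible if the last operation of one group and the first of the next are at least $\zeta=2\Delta+\lceil a/\kappa\rceil-1$ epochs apart. The original plan has $(\gamma-1)a\geq2\kappa\Delta+a\geq\kappa\zeta$ operations strictly between these two. It performs at most $\kappa$ operations per epoch, so the two are indeed at least $\zeta$ epochs apart.

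The depot has at least $wB$ spare tasks of each kind with window $T$, which is enough for all vehicles. We obtain disjoint tours of total value at least $R^*/\gamma$. Theorems \ref{th:structure} and \ref{th:alg} complete the proof.
\end{proof}

\subsection{Limits of approximation}

We begin with two observations on the instance built from a graph.

First, under the null intervention a client is empty during the blocks of the leaves open at its site, and full at all other epochs. It loses $H$ rentals at the end of each such block and has no other loss. Hence the unloading tasks of a site are exactly $H$ valuable tasks for each open leaf, with the block as their window. The site has $2H$ loading tasks, all spare. The $H$ tasks at its source have window $T$.

Second, all digits of an epoch in a block are at most $M$, and $M(\Gamma^k-1)/(\Gamma-1)<\Gamma^k/2$. For two epochs $h,h'$ that lie in blocks this gives
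\begin{equation}\label{eq:digits}
\begin{aligned}
|h-h'|&<\Gamma^k/2 &&\text{if they agree on all digits of weight at least }\Gamma^k,\\
|h-h'|&>\Gamma^k/2 &&\text{otherwise.}
\end{aligned}
\end{equation}
The digit $v_i$ has weight $2D_i$, and the digit $\omega_i$ has weight at least $2D_{i+1}$.

\begin{proof}[Proof of Proposition \ref{pr:yes}]
A proper coloring of the graph extends to a coloring $\chi$ in which every triple contains all three colors. Map the leaf $(v_1,\omega_1,\ldots,v_H,\omega_H)$ to the site $(\chi(v_1),\omega_1,\ldots,\chi(v_H),\omega_H)$, where it is open. This map is injective: once the node $t$ of level $i-1$ is known, $v_i$ is the only vertex of its color in triple $\varphi_t(\omega_i)$.

During each block, let the vehicle alternate between the source and the client of the corresponding site. It performs the $H$ loading tasks of the source and the $H$ unloading tasks of the block.

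We check the travel times between consecutive blocks. If their leaves first differ in $v_i$, the sites share the first $i-1$ colors and are at distance at most $D_i$. If they first differ in $\omega_i$, the distance is at most $D_{i+1}$. In both cases \eqref{eq:digits} leaves enough time. The first block starts after epoch $\Gamma^{2H}\geq D_1$, so it can be reached too. The tour has value $HM^H$, and Theorem \ref{th:structure} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:no}]
Fix a route.

\textbf{The route defines colorings.} Let $t$ be a node of level $i-1$ and let $v$ be a vertex. By \eqref{eq:digits}, any two epochs in blocks of leaves below $t$ with $v_i=v$ are less than $D_i$ apart. Sites with different $c_i$ are at distance at least $D_i$. Hence all sites at which these leaves are attended have the same $c_i$. Call this color $\chi_t(v)$. If none of these leaves is attended, choose $\chi_t(v)$ arbitrarily, subject to the pins. By the definition of an open leaf, every $\chi_t$ respects the pins.

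Define a map $\psi$ from nodes to prefixes of sites. It sends the root to the empty sequence, and the child $(v,\omega)$ of $t$ to $(\psi(t),\chi_t(v),\omega)$. Every attended site is the image of a leaf.

Choose a site uniformly at random, revealing its pairs $(c_i,\omega_i)$ one at a time. Let $X_i$ be the number of nodes of level $i$ that $\psi$ sends to the first $i$ pairs. Then $X_0=1$, and the fraction of attended sites is at most $\Pr[X_H\geq1]$.

\textbf{One step of the process.} Condition on the first $i$ pairs, and let $\mathcal T$ be the set of the $k=X_i$ nodes sent to them. Let $\mu_{t,c}(e)\in\{0,1,2,3\}$ be the number of vertices of triple $e$ that have color $c$ under $\chi_t$. If the next pair is $(c,\omega)$, then
\[
X_{i+1}=\sum_{t\in\mathcal T}\mu_{t,c}(\varphi_t(\omega)).
\]
Since $\sum_c\mu_{t,c}(e)=3$, we have $\Exp X_{i+1}=k$ and $0\leq X_{i+1}\leq3k$. We claim that
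\begin{equation}\label{eq:var}
\Var X_{i+1}\geq\delta k/24\qquad\text{if }k\leq2H.
\end{equation}
The variance is at least the average over $c$ of the variance with $c$ fixed. We bound the latter term by term.

For each $t$, the triple $e=\varphi_t(\omega)$ is uniform. At least half of the triples are pinned and have $\mu_{t,c}(e)=1$. A variance is half the mean squared difference of two independent copies, so
\[
\Var_e\mu_{t,c}(e)\geq\Pr_e[\mu_{t,c}(e)=1]\,\Pr_e[\mu_{t,c}(e)\neq1]\geq\tfrac12\Pr_e[\mu_{t,c}(e)\neq1].
\]
The graph is far, so at least a fraction $\delta/4$ of the triples contain a monochromatic edge. Each of them has $\mu_{t,c}(e)\neq1$ for at least two colors. The variance of each term, averaged over $c$, is therefore at least $\frac12\cdot\frac23\cdot\frac\delta4=\delta/12$.

Now fix $c$ and two nodes $t\neq t'$, and condition on the coordinate $\xi$ of $\omega$. Both $\varphi_t(\omega)$ and $\varphi_{t'}(\omega)$ remain uniform, so the covariance of the two terms is the average of their conditional covariances. If $f_t(\xi)\neq f_{t'}(\xi)$, the map from $(\alpha,\beta)$ to $(\varphi_t(\omega),\varphi_{t'}(\omega))$ is a bijection, and the conditional covariance is zero. For each of the fewer than $4H$ other values of $\xi$ it is at least $-9/4$, since both terms lie in $[0,3]$. The covariance is thus at least $-9H/p$. Hence
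\[
\Var X_{i+1}\geq\delta k/12-9Hk^2/p,
\]
and \eqref{eq:var} follows from $p\geq432H^2/\delta$.

\textbf{Extinction.} For $b\geq1$ let $g_b(k)=2k/(k+b)$ and $u_b=\min(1,g_b)$. Under the same conditioning, we show that
\begin{equation}\label{eq:super}
\Exp\,u_b(X_{i+1})\leq u_{b+\eta}(k)\qquad\text{if }1\leq b\text{ and }b+\eta\leq1+\eta H.
\end{equation}
If $k\geq b+\eta$, the right side is $1$. Otherwise $k\leq2b$, $k\leq2H$ and $X_{i+1}\leq6b$. On $[0,6b]$ we have $g_b''(x)=-4b/(x+b)^3\leq-4/(343b^2)$. Taylor's formula and \eqref{eq:var} give
\[
\Exp\,g_b(X_{i+1})\leq g_b(k)-\frac{2\eta k}{b^2}\leq g_b(k)-\frac{2\eta k}{(k+b)(k+b+\eta)}=g_{b+\eta}(k)=u_{b+\eta}(k).
\]
This proves \eqref{eq:super}. Since $u_1(k)=1$ for $k\geq1$, applying it $H$ times yields
\[
\Pr[X_H\geq1]\leq\Exp\,u_1(X_H)\leq u_{1+\eta H}(1)=\frac{2}{2+\eta H}.
\]

\textbf{The value of a tour.} Every valuable service is an unloading at an attended site during a block. The vehicle visits at most one site in a block, because $D_{H+1}>2H$. Since $Q=1$, two unloadings in the same block are separated by a loading, which takes place at the same site. The value of a tour is therefore at most the number of blocks plus the number of loading tasks at attended sites. This is at most
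\[
M^H+2H\cdot\frac{2M^H}{2+\eta H}\leq(1+4/\eta)M^H.
\]
Theorem \ref{th:structure} gives the bound on $\RS$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
The instance is built deterministically in time $(|E|+H)^{O(H)}$. By Propositions \ref{pr:yes} and \ref{pr:no}, an algorithm with ratio below $H/(1+4/\eta)$ distinguishes 3-colorable graphs from far ones. Taking a large constant $H$ proves the first statement.

For the second, fix $\varepsilon\in(0,1)$ and take $H=\lceil|E|^\varepsilon\rceil$. Here $B=m$, so $H\leq\log_2B=O(H\log|E|)$, and therefore $\log B/\log\log B=O(H/\varepsilon)$. A ratio $o(\log B/\log\log B)$ is thus $o(H)$ and separates the two cases for all large graphs. A quasi-polynomial running time on this instance is $2^{(H\log|E|)^{O(1)}}\leq2^{|E|^{O(\varepsilon)}}$ for large $|E|$, where the last hidden constant does not depend on $\varepsilon$. As $\varepsilon$ is arbitrary, $\mathrm{NP}\subseteq\mathrm{SUBEXP}$ follows.
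\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:otw}]
Take the $k=M^H$ sites as customers, with the blocks of their open leaves as windows. If the graph is 3-colorable, the route of Proposition \ref{pr:yes} serves every customer. If it is far, Proposition \ref{pr:no} bounds the fraction served by $2/(2+\eta H)$. That bound uses only the first line of \eqref{eq:digits}, which also holds for non-integer times inside the blocks. Since $H\leq\log_2k=O(H\log(|E|+H))$, the preceding proof applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:inter}(a)]
A path in a vertex-colored graph is \emph{rainbow} if its vertices have distinct colors. Deciding whether two vertices $f$ and $g$ are joined by a rainbow path is NP-hard (see \cite{CLS}). For completeness, here is a reduction from 3-SAT. Place in series between $f$ and $g$ one gadget for each variable and each clause, with private colors for $f$, $g$ and the junctions. A variable gadget has two parallel paths, one for each of its literals $\lambda$. The path of $\lambda$ has a vertex of color $(k,\lambda)$ for each clause $k$ that contains $\lambda$, and taking it makes $\lambda$ false. The gadget of clause $k$ has parallel vertices of colors $(k,\lambda)$, one for each of its literals. A rainbow path exists exactly when the formula is satisfiable.

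Given such a connected graph, add for each color a new vertex adjacent to all vertices of that color, and place there an empty vehicle of capacity one. Every vertex is a station of capacity one, travel times are graph distances, and $m=2$. The new stations are empty and have no demand. Station $f$ is full and has no demand. Station $g$ is empty and has one rental at epoch $2$. Every other station, called a \emph{relay}, is full and has one rental at epoch $2$. Thus $L(0)=1$, and $R^*>0$ exactly when some plan has no loss.

Suppose that there is a rainbow path from $f$ to $g$. For each of its vertices other than $g$, the vehicle of that color loads there at epoch $1$ and unloads at the next vertex at epoch $2$. This plan has no loss.

Conversely, take a plan with no loss, and let $Y$ be the set of stations loaded at epoch $1$. No vehicle can unload at that epoch. Hence each station of $Y$ is $f$ or a relay, and is loaded by exactly one vehicle, the one of its color. Every station $j\in\{g\}\cup(Y\setminus\{f\})$ must receive a bike at epoch $2$. Choose a vehicle that unloads at $j$, and let $\pi(j)\in Y$ be the station where it loaded. The map $\pi$ is injective, and $g$ is not in its image. Therefore $g,\pi(g),\pi(\pi(g)),\ldots$ never repeats and ends at $f$. Consecutive stations are adjacent. Those after $g$ are loaded by distinct vehicles and so have distinct colors. The path is rainbow.
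\end{proof}

\begin{proof}[Proof of Theorem \ref{th:inter}(b)]
For every $\varepsilon>0$, it is NP-hard to approximate the independence number $\alpha$ of a graph with $\nu$ vertices within $\nu^{1-\varepsilon}$ \cite{Zuckerman}. We may assume that there are no isolated vertices. Number the edges $1,\ldots,\mu$, and put $W=4\mu$, $\Delta=2W$ and $m=4W\mu$. The \emph{slot} of edge $k$ is the interval $[4Wk-2W+1,4Wk]$.

Each vertex has a \emph{district} of two stations, numbered $0$ and $1$, at distance one. Both have capacity $W$ and are initially full. All other distances, including those to a depot where the vehicle starts, are $\Delta$. The slots of a district are those of the edges at its vertex. In its $i$-th slot, station $i\bmod2$ has $W$ rentals at the first epoch, and the other station has $W$ returns at the last epoch. Under the null intervention each district loses $W$ returns in its first slot and nothing afterwards. We show that
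\begin{equation}\label{eq:alpha}
\alpha W\leq R^*\leq(\alpha+1)W.
\end{equation}

The districts of an independent set have disjoint slots, and there is time to change district between slots. In each of their slots, let the vehicle move $W$ bikes, one at a time, from the station about to receive returns to the station just emptied. Both stations are then full after every slot, and these districts have no loss. This proves the lower bound.

For the upper bound, take any plan. The vehicle visits at most one district in a slot. Hence the districts visited in all their slots form an independent set, and together they recover at most $\alpha W$.

Consider a district that is not visited in one of its slots. Sum the equations \eqref{eq:dyn} up to the end of that slot for the station that receives the returns, and up to the epoch before the slot for the other station. The net flows in these ranges sum to $W$, the initial stocks sum to $2W$, and the final stocks sum to at most $2W$. The surplus loss of the district is therefore at least $W$ minus the net number of bikes taken from it before the slot.

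Call a maximal sequence of consecutive visits to one district a \emph{stay}. A stay removes at most $Q=2$ bikes in net terms, so such a district recovers at most twice its number of stays. Each stay follows a trip of length $\Delta$, so there are at most $m/\Delta=2\mu$ stays in total. These districts together recover at most $4\mu=W$, which proves \eqref{eq:alpha}.

A ratio $\rho$ for $R^*$ thus gives a ratio $2\rho$ for $\alpha$. Since $n=2\nu+1$ and $\Delta=8\mu\leq4\nu^2$, both claims follow.
\end{proof}

\subsection{Table of notation}

\begin{center}\small
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$n$, $m$, $w$ & Numbers of stations, epochs and vehicles.\\
$C_j$, $s_j^{(h)}$, $d_j^{(h)}$ & Capacity, stock and net flow of station $j$.\\
$Q_i$, $q_i$, $o_i$ & Capacity, initial load and initial station of vehicle $i$.\\
$\tau$, $\Delta$ & Travel times and their maximum.\\
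$\kappa$, $B=\kappa m$ & Bikes a vehicle can handle in one epoch and in the horizon.\\
$y$, $z$, $x=z-y$ & Loadings, unloadings and intervention.\\
$L^+$, $L^-$, $L$, $R$ & Surplus, stockout, total and recovered loss.\\
$R^*$, $\RS$ & Optimal recovered loss over all plans and over safe plans.\\
$A^{(h)}$, $U^{(h)}$ & Sequences that define the windows of the loading tasks.\\
$G$, $K$ and $G'$, $K'$ & Gain and damage of loadings and of unloadings.\\
$N$, $\Lambda$ & Depth and overhead of a history graph.\\
$H$, $M$ & Height and branching of the time tree.\\
\bottomrule
\end{tabular}
\end{center}

\begin{thebibliography}{99}\small
\bibitem{AMS} E. Angelelli, A. Mor, and M. G. Speranza. The one-station bike repositioning problem. \emph{Discrete Applied Mathematics}, 2024. arXiv:2210.14002.
\bibitem{BN} A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.
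\bibitem{Benchimol} M. Benchimol, P. Benchimol, B. Chappert, A. de la Taille, F. Laroche, F. Meunier, and L. Robinet. Balancing the stations of a self service ``bike hire'' system. \emph{RAIRO Operations Research}, 45:37--61, 2011.
\bibitem{CKR} M. Charikar, S. Khuller, and B. Raghavachari. Algorithms for capacitated vehicle routing. \emph{SIAM Journal on Computing}, 31:665--682, 2001.
\bibitem{CP} C. Chekuri and M. P\'al. A recursive greedy algorithm for walks in directed graphs. In \emph{FOCS}, 2005.
\bibitem{CLS} L. Chen, X. Li, and Y. Shi. The complexity of determining the rainbow vertex-connection of a graph. \emph{Theoretical Computer Science}, 412:4531--4535, 2011.
\bibitem{Contardo} C. Contardo, C. Morency, and L.-M. Rousseau. Balancing a dynamic public bike-sharing system. Technical report, CIRRELT, 2012.
\bibitem{GKK} N. Garg, S. Khanna, and A. Kumar. Hardness of approximation for orienteering with multiple time windows. In \emph{SODA}, 2021.
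\bibitem{Ghosh} S. Ghosh, P. Varakantham, Y. Adulyasak, and P. Jaillet. Dynamic repositioning to reduce lost demand in bike sharing systems. \emph{Journal of Artificial Intelligence Research}, 58:387--430, 2017.
\bibitem{HK} E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In \emph{STOC}, 2003.
\bibitem{Harrison} J. M. Harrison. \emph{Brownian Motion and Stochastic Flow Systems}. Wiley, 1985.
\bibitem{Kloimullner} C. Kloim\"ullner, P. Papazek, B. Hu, and G. R. Raidl. Balancing bicycle sharing systems: an approach for the dynamic case. In \emph{EvoCOP}, 2014.
\bibitem{Petrank} E. Petrank. The hardness of approximation: gap location. \emph{Computational Complexity}, 4:133--157, 1994.
\bibitem{Rainer} M. Rainer-Harbach, P. Papazek, B. Hu, and G. R. Raidl. Balancing bicycle sharing systems: a variable neighborhood search approach. In \emph{EvoCOP}, 2013.
\bibitem{Rohwedder} L. Rohwedder. Approximating submodular orienteering via rooted subgraph decomposition. arXiv:2611.03212, 2026.
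\bibitem{WC} M. N. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. \emph{Journal of Computer and System Sciences}, 22:265--279, 1981.
\bibitem{ZX} J. Zhao and M. Xiao. Directed $k$-tour, $k$-stroll, and orienteering: constant-factor approximations and the effect of time windows. arXiv:2612.20885, 2026.
\bibitem{Zuckerman} D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory of Computing}, 3:103--128, 2007.
\end{thebibliography}

\end{document}
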